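# How Well Conditioned Can a Shallow Neural Network Be for the Poisson Equation with Boundary Regularization?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best conditioning available to shallow neural networks for the Poisson equation on the unit ball of $\mathbb R^d$, $d\ge2$, with an $L^2$ boundary penalty. We optimize over all widths, activations, hidden parameters and penalty weights for which the network approximates polynomials of degree $n$ to relative error $1/2$ in the norm of the loss. For Physics-Informed Neural Networks (PINNs), the best condition number on the nonzero spectrum has order $n^{3/2}$ with Dirichlet data and $n^{1/2}$ with Neumann data. For the Deep Ritz Method, it has order $n$ with Dirichlet data and penalty weight at least $n/2$, and order $1$ with natural Neumann conditions. The best preconditioner that couples parallel neurons and adds a correction of rank $r$ replaces $n$ by $\max\{1,n/(r+1)^{1/(d-1)}\}$. On every smooth bounded domain, we also give Dirichlet problems of frequency $n$ on which a fully trainable shallow PINN, started from the zero function with a fixed penalty weight, needs order $n^{3/2}$ stable descent steps. A sine network attains this order.

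## 1. Introduction

PINNs [2] and the Deep Ritz Method (DRM) [3] solve a boundary value problem by minimizing a loss over a neural network. The loss usually has an interior term and a boundary regularization with weight $\lambda$. The speed of gradient descent depends on the conditioning of the associated Gram matrix.

He, Liang, Zhao and Zhong [1] describe this conditioning for shallow neural networks (SNNs) as a competition. The differential operator favors high frequencies, and the network favors low ones. In one dimension, with $N$ evenly spaced $\mathrm{ReLU}^p$ neurons, the network wins: the Gram matrix of derivatives of order $s<p$ has condition number of order $N^{2+2(p-s)}$. Their experiments show that other activations, suitably scaled, do much better. They find the same asymptotic bias for boundary constraints and boundary regularization, and they leave effective preconditioning open.

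How far can a better activation, scaling or preconditioner go? In one dimension there is no obstruction. De Ryck, Bonnet, Mishra and de Bézenac [4] obtain a bounded condition number for a regularized PINN by rescaling Fourier features.

We show that for $d\ge2$ there is an obstruction common to all activations, and we find its exact order. A neuron depends on one variable, so its Laplacian and its boundary values cannot be tuned separately. On the disk, every SNN responds to the boundary mode of frequency $n$ exactly $8(n^3-n)$ times more weakly than to a certain interior mode, before the weight $\lambda$ is applied. One value of $\lambda$ cannot compensate for this factor at both low and high frequencies.

Our contributions are the following.

- On the ball, we determine the optimal order of the condition number among SNNs that resolve polynomials of degree $n$. We cover PINN and DRM with Dirichlet and Neumann data, assuming $\lambda\ge n/2$ for the Dirichlet DRM.
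- We determine what is gained by preconditioning among parallel neurons and adding a correction of rank $r$. In the three penalized formulations, bounded conditioning needs $r$ of order $n^{d-1}$. With exact Dirichlet constraints, a suitable network needs no further preconditioner.
- On smooth bounded domains, we prove a sharp $n^{3/2}$ bound on the number of training steps for a family of Dirichlet problems. The lower bound allows all parameters of the PINN to move. It assumes a zero initial function, a fixed $\lambda$, and steps that satisfy a stability condition and a sufficient-decrease condition.

Section 2 reviews related work. Section 3 treats linear SNNs on the ball, and Section 4 treats general domains and trainable hidden layers. Section 5 discusses the scope of the results. The longer proofs are in Appendix A.

## 2. Related Works

### 2.1 Classical methods

Logan and Shepp [5] constructed an orthonormal basis of ridge polynomials for $L^2$ of the disk. Petrushev [6] developed the corresponding expansions and their discretization by cubature on the ball. Candès [7] constructed ridgelet frames. Our upper bounds use these ideas, with $L^2$ replaced by a general isotropic Sobolev-type norm. The Funk–Hecke formulas that we need are classical [6, 20, 21]. The error caused by a Dirichlet penalty was analyzed by Babuška [8] for finite elements, and by Müller and Zeinhofer [17] for DRM.

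### 2.2 Neural network representations

Gram spectra of ReLU networks were studied in [9, 10]. For $\mathrm{ReLU}^p$ with antipodally quasi-uniform parameters, the $H^s$ Gram matrix has condition number of order $N^{(d+2(p-s)+1)/d}$, both on spheres [11] and for localized neurons on bounded domains [12]. Jin and Wu [13] bound the extreme eigenvalues of infinite-width PINN Gram matrices with power ReLU activations. Lower bounds on condition numbers are also known for Fourier features [14] and for certain localized activations [15].

Each of these results concerns particular activations. We know of no earlier growing lower bound for these losses that is uniform over activations, hidden parameters and $\lambda$.

Wang, Yu and Perdikaris [16] identified the imbalance between the interior and boundary blocks of the tangent kernel and proposed to correct it through the loss weights. Minimizing the condition number over $\lambda$ is proposed in [4]. Our bounds limit what a fixed weight can achieve. Another approach changes the norms in the loss, as in [18], and falls outside our lower bounds.

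## 3. Shallow Networks with Arbitrary Activations on the Ball

In this section $\Omega$ is the unit ball of $\mathbb R^d$, $d\ge2$, and $\Gamma=\partial\Omega$. Inner products on $\Omega$ and $\Gamma$ use the uniform probability measures. Constants in $\lesssim$ and $\asymp$ depend only on $d$. We write $\mathcal P_n$ for the polynomials of degree at most $n$, and $\mathcal H_m$ for the homogeneous harmonic polynomials of degree $m$.

### 3.1 PINN and DRM with two-layer networks

Consider $-\Delta u=f$ in $\Omega$ with $\mathcal Bu=g$ on $\Gamma$, where $\mathcal Bu=u$ (Dirichlet) or $\mathcal Bu=\partial_\nu u$ (Neumann). A linear SNN is
$$u_a=\sum_{i=1}^Na_i\varphi_i,\qquad \varphi_i(x)=h_i(\theta_i\cdot x),\qquad |\theta_i|=1 .$$
The profiles $h_i$ are arbitrary real functions in $H^2(-1,1)$ for PINN and in $H^1(-1,1)$ for DRM. This includes $c_i\sigma_i(w_i\cdot x-b_i)$ with any amplitudes, weights and biases, and with a different activation for each neuron.

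Each of the four losses equals $\frac12\|\mathcal Au\|^2$ plus an affine function of $u$. The table gives $\mathcal A$ and defines an exponent $\gamma$.

| Formulation | $\mathcal Au$ | Admissible $\lambda$ | $\gamma$ |
|---|---|---|---|
| PINN, Dirichlet | $(\Delta u,\ \sqrt\lambda\,\mathcal Bu)$ | $\lambda>0$ | $3/2$ |
| PINN, Neumann | $(\Delta u,\ \sqrt\lambda\,\mathcal Bu)$ | $\lambda>0$ | $1/2$ |
| DRM, Dirichlet | $(\nabla u,\ \sqrt\lambda\,\mathcal Bu)$ | $\lambda\ge n/2$ | $1$ |
| DRM, Neumann | $\nabla u$ | no penalty | $0$ |

The restriction in the third row is needed for accuracy at degree $n$. Take $f=0$ and $g=Y\in\mathcal H_n\setminus\{0\}$, so that the solution is $Y$. Any $u$ whose loss is at most that of the zero function has $\|\nabla u\|_\Omega^2\le\lambda\|Y\|_\Gamma^2$. Since $\|\nabla Y\|_\Omega^2=dn\|Y\|_\Gamma^2$, a relative gradient error of at most $1/2$ forces $\lambda\ge dn/4\ge n/2$.

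We say that the network **resolves degree $n$** if
$$\min_a\|\mathcal A(u_a-p)\|\le\tfrac12\|\mathcal Ap\|\qquad\text{for all }p\in\mathcal P_n .$$

Put $Aa=\mathcal Au_a$. The Gram matrix is $R=A^*A$. A **preconditioner of type $r$** is a symmetric positive definite matrix $P=D+E$ such that

- $D$ is symmetric positive definite, with $D_{ij}=0$ unless $\theta_i=\pm\theta_j$;
- $E$ has rank at most $r$.

Type $0$ includes all diagonal scalings. It also includes the change from $\mathrm{ReLU}^p$ to B-splines in [1], or any other one-dimensional change of basis, performed separately in each direction.

Let $\Lambda_+$ and $\Lambda_-$ be the largest and the smallest nonzero eigenvalues of $PR$, and set $\kappa(PR)=\Lambda_+/\Lambda_-$. Zero eigenvalues are discarded because they do not affect the decay of the loss.

For lower bounds we may assume $D=I$. Indeed, the functions $\sum_j(D^{1/2})_{ij}\varphi_j$ form another SNN with the same span. Preconditioning it by $D^{-1/2}PD^{-1/2}$ gives the same spectrum.

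With $D=I$, the space $\mathcal X_0=\{v:EA^*v=0\}$ has codimension at most $r$. On it, $|A^*v|^2=\langle APA^*v,v\rangle$. The operator $APA^*$ has the same range as $A$ and the same nonzero eigenvalues as $PR$. Hence a network that resolves degree $n$ satisfies
$$|A^*v|^2\le\Lambda_+\|v\|^2\quad(v\in\mathcal X_0),\qquad |A^*v|^2\ge\tfrac34\Lambda_-\|v\|^2\quad(v\in\mathcal X_0\cap\mathcal A\mathcal P_n).\tag{1}$$

### 3.2 Interior and boundary structure of the Gram matrix

For $\varphi(x)=h(\theta\cdot x)$, the function $\mathcal B\varphi$ is $h(t)$ or $th'(t)$ evaluated at $t=\theta\cdot x$. By the Funk–Hecke formula, there are numbers $\beta_m(\varphi)$ with
$$\langle\mathcal B\varphi,Y\rangle_\Gamma=\beta_m(\varphi)Y(\theta),\qquad Y\in\mathcal H_m.\tag{2}$$
For $Y\in\mathcal H_m$, define
$$q[Y]=\frac{1-|x|^2}{2d}\,Y\quad\text{(Dirichlet)},\qquad q[Y]=\frac{2-(m+d)(1-|x|^2)}{2d}\,Y\quad\text{(Neumann)}.$$
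The next lemma shows that the numbers in (2) are also interior moments of $\Delta\varphi$.

**Lemma 3.1.** *For $h\in H^2(-1,1)$ and $Y\in\mathcal H_m$,*
$$\langle\Delta\varphi,q[Y]\rangle_\Omega=\beta_{m+2}(\varphi)\,Y(\theta).\tag{3}$$
*Moreover, $\|q[Y]\|_\Omega\asymp(m+1)^{-\gamma}\|Y\|_\Gamma$, where $\gamma$ is the PINN exponent of the boundary condition. In the Dirichlet case, for $h\in H^1(-1,1)$,*
$$\langle\nabla\varphi,\nabla q[Y]\rangle_\Omega=-\beta_{m+2}(\varphi)Y(\theta),\qquad \|\nabla q[Y]\|_\Omega^2\asymp(m+1)^{-1}\|Y\|_\Gamma^2.\tag{4}$$

*Proof.* See Appendix A.1. ∎

On the disk this gives an exact relation. Write $z=x_1+\mathrm ix_2$, and let $\varrho(v)=|A^*v|^2/\|v\|^2$ be the Rayleigh quotient of $AA^*$, extended to complex $v$.

**Proposition 3.2.** *For the Dirichlet PINN with $d=2$, every SNN satisfies*
$$\varrho\big(q[z^{m-2}],0\big)=\frac{8(m^3-m)}{\lambda}\,\varrho\big(0,z^m\big),\qquad m\ge2.$$
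*If it resolves degree $n\ge4$, then $\kappa(R)\ge\frac34\sqrt{(n^3-n)/6}$.*

*Proof.* Let $S=\sum_i\beta_m(\varphi_i)^2$. Since $|z|=1$ on $\Gamma$, formulas (2) and (3) give $\varrho(0,z^m)=\lambda S$ and $\varrho(q[z^{m-2}],0)=S/\|q[z^{m-2}]\|_\Omega^2$. The identity follows from
$$\|q[z^{m-2}]\|_\Omega^2=\frac1{16}\int_0^1(1-t)^2t^{m-2}\,dt=\frac1{8(m^3-m)} .$$
The vector $(q[1],0)$ is the image under $\mathcal A$ of a radial quartic, and $(0,z^n)$ is the image of $z^n/\sqrt\lambda$. By (1), the cases $m=2$ and $m=n$ give $\kappa\ge\frac34\cdot\frac{\lambda}{48}$ and $\kappa\ge\frac34\cdot\frac{8(n^3-n)}\lambda$. Multiply these bounds. ∎

### 3.3 Lower bounds with boundary regularization

The same mechanism works in every dimension and survives corrections of low rank. Put
$$k=(r+1)^{1/(d-1)} .$$

**Theorem 3.3.** *There is $C_d$ such that the following holds for $n\ge C_dk$. For any $\lambda>0$, any SNN that resolves degree $n$, and any preconditioner of type $r$,*
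$$\kappa(PR)\gtrsim\max\Big\{\frac{\lambda}{k^{2\gamma}},\ \frac{n^{2\gamma}}{\lambda}\Big\}\quad\text{for both PINN formulations},$$
$$\kappa(PR)\gtrsim\frac\lambda k\quad\text{for the Dirichlet DRM}.$$

*Proof.* See Appendix A.2. ∎

For PINN, a large $\lambda$ makes smooth interior data slow to learn, and a small $\lambda$ makes oscillatory boundary data slow to learn. The two bounds meet at $\lambda=(nk)^\gamma$.

For the Dirichlet DRM with $f=0$ and $g=Y\in\mathcal H_n$, the minimizer of the penalized loss over $H^1$ is $\lambda Y/(\lambda+dn)$. Making its relative error smaller than $\varepsilon\le1/2$ requires $\lambda\gtrsim n/\varepsilon$, and no activation avoids the proportional growth of $\kappa$.

### 3.4 Networks that attain the bounds

Let $\omega:[0,\infty)\to[1,\infty)$ be continuous and of polynomial growth. Normalize Lebesgue measure as $d\xi=|\tau|^{d-1}d\tau\,d\theta$, where $\xi=\tau\theta$ and $(\theta,\tau)\in\Gamma\times\mathbb R$. For a polynomial $p$, define
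$$\|p\|_\omega^2=\inf\Big\{\int|c(\xi)|^2\omega(|\xi|)\,d\xi\ :\ c\in L^1(\mathbb R^d),\ \ p(x)=\int c(\xi)e^{\mathrm i\xi\cdot x}d\xi\ \text{ on }\Omega\Big\}.$$
Every such norm is exactly the coefficient norm of an SNN.

**Lemma 3.4.** *For each $\omega$ and $n\ge1$, there is an SNN with polynomial profiles, width $N\lesssim n^d$ and span $\mathcal P_n$ such that*
$$\|p\|_\omega=\min\{|a|:u_a=p\},\qquad p\in\mathcal P_n .$$
*For $d=2$, the width is $N=\dim\mathcal P_n$, and the neurons are an orthonormal basis for $\|\cdot\|_\omega$.*

*Proof.* See Appendix A.3. ∎

For this network, the nonzero eigenvalues of $R$ are those of the form $\|\mathcal Ap\|^2$ relative to $\|p\|_\omega^2$ on $\mathcal P_n$. A suitable $\omega$ gives our main result.

**Theorem 3.5.** *Fix one of the four formulations and integers $n\ge1$, $r\ge0$. Then*
$$\inf\kappa(PR)\ \asymp\ \max\Big\{1,\ \frac{n}{(r+1)^{1/(d-1)}}\Big\}^{\gamma},$$
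*where the infimum is over admissible $\lambda$, SNNs that resolve degree $n$, and preconditioners of type $r$. This order is attained by a network from Lemma 3.4, with $D=I$.*

*Proof.* See Appendix A.4. ∎

On the disk, the optimal Dirichlet PINN for $r=0$ therefore has a nonsingular Gram matrix with condition number of order $N^{3/4}$. Its profiles can be made pieces of a single smooth activation by placing them on disjoint intervals and selecting them with the biases, a device from [19].

### 3.5 Boundary constraints

Let $G$ be the Gram matrix of the interior term alone, and let $Q$ be the orthogonal projection onto $\{a:u_a=0\text{ on }\Gamma\}$. As in [1], the matrix $QGQ$ governs projected gradient descent under an exact Dirichlet constraint.

**Corollary 3.6.** *For PINN and for DRM, and every $n\ge2$, some SNN with span $\mathcal P_n$ has $\kappa(QGQ)\lesssim1$.*

*Proof.* Apply Lemma 3.4 with $\omega(\tau)=(1+\tau)^{2s}$, where $s=2$ for PINN and $s=1$ for DRM. Then $\|p\|_\omega\asymp\|p\|_{H^s(\Omega)}$. The nonzero eigenvalues of $QGQ$ are those of the interior form relative to $\|p\|_\omega^2$, on the polynomials that vanish on $\Gamma$. For these, $\|\Delta p\|_\Omega\asymp\|p\|_{H^2}$ and $\|\nabla p\|_\Omega\asymp\|p\|_{H^1}$. ∎

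Thus constraints and regularization have different optimal orders when $d\ge2$. In the one-dimensional setting of [1], the boundary term has rank at most two. Here $I-Q$ has rank of order $n^{d-1}$, which is the rank at which the bound in Theorem 3.5 becomes constant.

## 4. General Cases

Now $\Omega\subset\mathbb R^d$, $d\ge2$, is any bounded connected domain with smooth boundary $\Gamma$. We use Lebesgue and surface measure, and constants may depend on $\Omega$. We consider the Dirichlet PINN loss
$$\mathcal L=\tfrac12\|\Delta u+f\|_\Omega^2+\tfrac\lambda2\|u-g\|_\Gamma^2 .$$

### 4.1 General domains

Two inequalities take the place of identity (3).

**Lemma 4.1.** *Let $\psi_i(x)=h_i(\theta_i\cdot x)$ with $h_i\in W^{2,\infty}_{\rm loc}(\mathbb R)$, and let $v_a=\sum_ia_i\psi_i$. Suppose that $\|\Delta v_a\|_\Omega^2+\lambda\|v_a\|_\Gamma^2\le M|a|^2$ for all $a$. Then, for all $a$ and all $\chi\in C^\infty(\mathbb R^d)$,*
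$$\|\nabla^2v_a\|_\Omega^2\le M|a|^2,\qquad |\langle v_a,\chi\rangle_\Omega|\le C(\Omega,\chi)\sqrt{M/\lambda}\;|a| .$$

*Proof.* See Appendix A.5. ∎

Fix $f\in C_c^\infty(\Omega)$ with $\|f\|_\Omega=1$. Let $g=g_n$ be a combination of Laplace–Beltrami eigenfunctions of $\Gamma$ with eigenvalues in $[n^2,4n^2]$, chosen so that
$$g\perp\mathcal P_2\ \text{ in }L^2(\Gamma),\qquad \|g\|_\Gamma^2=n^{-3/2}.$$
By Weyl's law such a function exists for all large $n$. On the disk one can take $g=\pi^{-1/2}n^{-3/4}\cos n\vartheta$. The task is to halve both residuals:
$$\|\Delta u+f\|_\Omega\le\tfrac12\|f\|_\Omega,\qquad\|u-g\|_\Gamma\le\tfrac12\|g\|_\Gamma.\tag{5}$$

### 4.2 Scaling and adaptivity

Let $u=\sum_{i=1}^Na_i\sigma_i(w_i\cdot x-b_i)$ with $\sigma_i\in W^{3,\infty}_{\rm loc}(\mathbb R)$, and let all parameters $\zeta=(a,w,b)$ be trainable. Let $R(\zeta)$ be the Gauss–Newton matrix, that is, the Gram matrix of the functions $\mathcal A\,\partial u/\partial\zeta_j$.

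Consider steps $\zeta_{t+1}=\zeta_t+D_t^{1/2}\delta_t$. Here $D_t$ is a nonnegative diagonal matrix of learning rates, with a common rate for the inner parameters $(w_i,b_i)$ of each neuron. The rates may otherwise vary freely between neurons and steps. We call a step **$M$-stable** if

1. $\|D_t^{1/2}R(\zeta)D_t^{1/2}\|\le M$ for all $\zeta$ on the segment from $\zeta_t$ to $\zeta_{t+1}$;
2. $|\delta_t|^2\le M\big(\mathcal L(\zeta_t)-\mathcal L(\zeta_{t+1})\big)$.

For gradient descent, $\delta_t=-D_t^{1/2}\nabla\mathcal L(\zeta_t)$. The first condition then limits the step size by the Gauss–Newton curvature, and the second is Armijo's condition. With a frozen hidden layer and step size at most $1/\|R\|$, every step is $2$-stable.

**Theorem 4.2.** *Take any width, any such activations, any fixed $\lambda>0$, and any initial parameters that represent the zero function. If $T$ consecutive $M$-stable steps produce a network satisfying (5), then*
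$$T\ge c(\Omega,f)\,M^{-2}n^{3/2}.$$

*Proof.* See Appendix A.6. ∎

The theorem allows the initialization, the learning rates and $\lambda$ to depend on the exact solution. Nevertheless, a frozen network chosen from $\Omega$ and $n$ alone matches it.

**Proposition 4.3.** *For every $\varepsilon>0$ and all sufficiently large $n$, there is a sine network of width $O(n^{d+\varepsilon})$, with frozen hidden layer and fixed learning rates, with the following property. For $\lambda=n^{3/2}$, gradient descent from $a=0$ is $2$-stable and reaches (5) within $C(\Omega,f)\,n^{3/2}$ steps.*

*Proof.* See Appendix A.7. ∎

## 5. Discussion and Conclusion

The competing biases described in [1] can be made to cancel under exact Dirichlet constraints or natural Neumann conditions. With an $L^2$ boundary penalty in dimension $d\ge2$, they cannot cancel in the interior and on the boundary at the same time. Theorem 3.5 gives the order of the remaining ill-conditioning on the ball. Theorem 4.2 shows, for the Dirichlet PINN, that stable training of the hidden layer does not remove the obstruction.

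All integrals here are exact. The upper bounds use designed polynomial profiles or sines, and we do not claim that $\tanh$ or $\mathrm{ReLU}^p$ attains them. The iteration bound does not cover methods that violate the two step conditions, as Adam and conjugate gradients may, or methods that change $\lambda$ during training. Preconditioners with high-rank coupling between directions, partitions of unity, other boundary norms and deeper networks are also outside the lower bounds.

## Appendix A. Proofs

We use the following standard facts. In (F1) and (F2), $\Omega$ is the unit ball.

**(F1)** [20] We have $\dim\mathcal H_m\asymp(m+1)^{d-2}$. For $Y\in\mathcal H_m$, the full gradient satisfies $\|\nabla Y\|_\Gamma^2=m(2m+d-2)\|Y\|_\Gamma^2$. The Funk–Hecke and Rodrigues formulas give $\langle(\theta\cdot x)^j,Y\rangle_\Gamma=b(m,j)Y(\theta)$, where
$$b(m,j)=\frac{(d/2-1)!\;j!}{2^j\,\big(\frac{j-m}2\big)!\,\big(\frac{j+m+d}2-1\big)!}$$
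if $j-m\in\{0,2,4,\dots\}$, and $b(m,j)=0$ otherwise. Half-integer factorials are defined by the gamma function.

**(F2)** [6, 20, 21] Let $\mathcal V_m$ be the orthogonal complement of $\mathcal P_{m-1}$ in $\mathcal P_m\subset L^2(\Omega)$. For $V\in\mathcal V_m$ and continuous $h$,
$$\langle h(\theta\cdot x),V\rangle_\Omega=\alpha_m(h)V(\theta).$$
Here $\alpha_m(h)$ is a fixed nonzero multiple of the $m$-th Gegenbauer coefficient of $h$ for the weight $(1-t^2)^{(d-1)/2}$. If $Y\in\mathcal H_\ell$ and $m-\ell\in\{0,2,4,\dots\}$, then some $V\in\mathcal V_m$ equals $Y$ on $\Gamma$.

**(F3)** [22, 23] There is one extension operator, with values supported in a fixed compact set, that is bounded from $H^s(\Omega)$ to $H^s(\mathbb R^d)$ for every $s\ge0$. Let $\gamma=3/2$ for Dirichlet data and $\gamma=1/2$ for Neumann data, and let $s>2-\gamma$. Then $\mathcal B:H^s(\Omega)\to H^{s-2+\gamma}(\Gamma)$ is bounded. Moreover,
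$$\|u\|_{H^2}\lesssim\|\Delta u\|_\Omega+\|\mathcal Bu\|_{H^\gamma(\Gamma)},\qquad \|v\|_{H^s}\le C_s\|\mathcal Bv\|_{H^{s-2+\gamma}(\Gamma)}\quad\text{for harmonic }v .$$
In the Neumann case, these two estimates are for functions of mean zero.

### A.1 Proof for Lemma 3.1

Both sides of (3) are continuous in $h\in H^2(-1,1)$, so it suffices to take $h(t)=t^j$. For $j<2$ both sides vanish. For $j\ge2$, put $J=j+m+d$. By (F1),
$$j(j-1)\,b(m,j-2)=J(J-2)\,b(m+2,j).$$
Write $q[Y]=\rho(|x|)Y$. In polar coordinates,
$$\langle\Delta\varphi,q[Y]\rangle_\Omega=j(j-1)\,b(m,j-2)\,Y(\theta)\cdot d\int_0^1\rho(\tau)\tau^{J-3}\,d\tau .$$
The last factor equals $1/(J(J-2))$ in the Dirichlet case and $j/(J(J-2))$ in the Neumann case. In these cases $\beta_{m+2}(\varphi)$ equals $b(m+2,j)$ and $j\,b(m+2,j)$, respectively. This proves (3).

The Dirichlet function $q[Y]$ vanishes on $\Gamma$. Integration by parts and density therefore give the identity in (4).

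For the norms, put $\mu=m+d/2$. Then
$$\langle(1-|x|^2)^iY,Y\rangle_\Omega=I_i\|Y\|_\Gamma^2,\qquad I_i=\frac d2\cdot\frac{i!}{\mu(\mu+1)\cdots(\mu+i)} .$$
Hence $4d^2\|q[Y]\|_\Omega^2/\|Y\|_\Gamma^2$ equals $I_2\asymp(m+1)^{-3}$ in the Dirichlet case. In the Neumann case it equals $4I_0-4(m+d)I_1+(m+d)^2I_2$. This is positive for each $m$ and asymptotic to $d/m$.

Finally, $-\Delta\big((1-|x|^2)Y\big)=(2d+4m)Y$. In the Dirichlet case this gives $4d^2\|\nabla q[Y]\|_\Omega^2=(2d+4m)I_1\|Y\|_\Gamma^2$, which completes (4). ∎

### A.2 Proof for Theorem 3.3

**Step 1: shifting degrees.** For $Y\in\mathcal H_m$ with $m\ge1$, define
$$S_j^-Y=\frac{\partial_jY}{m}\in\mathcal H_{m-1},\qquad S_j^+Y=\frac{(2m+d-2)x_jY-|x|^2\partial_jY}{m+d-2}\in\mathcal H_{m+1}.$$
Euler's identity gives $Y=\sum_jx_jS_j^\pm Y$ on $\Gamma$. By (F1), the ratio $\sum_j\|S_j^\pm Y\|_\Gamma^2/\|Y\|_\Gamma^2$ equals $\frac{2m+d-2}{m}$ for the minus sign and $\frac{2m+d-2}{m+d-2}$ for the plus sign. Both are at most $d$.

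Put $Y^\pm_{jl}=S^\pm_jS^\pm_lY$, with $m\ge2$ for the minus sign. Extend these maps and $q[\cdot]$ linearly to sums of harmonics of different degrees. By orthogonality,
$$Y=\sum_{j,l}x_jx_lY_{jl}^\pm\ \text{ on }\Gamma,\qquad\sum_{j,l}\|Y_{jl}^\pm\|_\Gamma^2\le d^2\|Y\|_\Gamma^2 .$$

Let $\varphi$ have direction $\theta$, with coordinates $\theta^1,\dots,\theta^d$. Applying (2) and (3) degree by degree gives
$$\langle\Delta\varphi,q[Y]\rangle_\Omega=\sum_{j,l}\theta^j\theta^l\langle\mathcal B\varphi,Y_{jl}^+\rangle_\Gamma,\qquad \langle\mathcal B\varphi,Y\rangle_\Gamma=\sum_{j,l}\theta^j\theta^l\langle\Delta\varphi,q[Y_{jl}^-]\rangle_\Omega .$$
Use Cauchy–Schwarz with $\sum_{j,l}(\theta^j\theta^l)^2=1$, and sum over the neurons. For PINN this yields
$$|A^*(q[Y],0)|^2\le\frac1\lambda\sum_{j,l}|A^*(0,Y_{jl}^+)|^2,\tag{6}$$
$$|A^*(0,Y)|^2\le\lambda\sum_{j,l}|A^*(q[Y_{jl}^-],0)|^2.\tag{7}$$

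**Step 2: choosing test data.** Assume $D=I$. By (F1), there is an integer $L\asymp k$ such that $\mathcal Y_{\rm low}=\bigoplus_{1\le m\le L}\mathcal H_m$ has dimension greater than $(d^2+1)r$. If $C_d$ is large, then $n\ge L+4$, and $\mathcal Y_{\rm high}=\bigoplus_{n/2\le m\le n}\mathcal H_m$ also has dimension greater than $(d^2+1)r$.

Each of (6) and (7) involves $d^2+1$ data vectors that depend linearly on $Y$. We can therefore choose a nonzero $Y\in\mathcal Y_{\rm low}$ for which all vectors in (6) lie in $\mathcal X_0$. We choose a nonzero $Y\in\mathcal Y_{\rm high}$ for (7) in the same way.

The vectors on the left sides lie in $\mathcal A\mathcal P_n$. To see this, take a component $Y_m\in\mathcal H_m$, $m\ge1$. Since $\mathcal BY_m$ is a nonzero multiple of $Y_m$, the vector $(0,Y_m)$ is a multiple of $\mathcal AY_m$. Also $(q[Y_m],0)=\mathcal Ap$ for some $p=(c_0+c_1|x|^2+c_2|x|^4)Y_m$. Here $c_1,c_2$ are chosen to match the Laplacian, and $c_0$ is chosen to make $\mathcal Bp=0$.

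**Step 3: the PINN bounds.** The functions $q[Y_m]$ are orthogonal for different $m$. For the low-frequency choice, (1), (6) and Lemma 3.1 give
$$\Lambda_-k^{-2\gamma}\|Y\|_\Gamma^2\lesssim|A^*(q[Y],0)|^2\lesssim\lambda^{-1}\Lambda_+\|Y\|_\Gamma^2 .$$
For the high-frequency choice, (1), (7) and Lemma 3.1 give
$$\Lambda_-\|Y\|_\Gamma^2\lesssim|A^*(0,Y)|^2\lesssim\lambda\Lambda_+n^{-2\gamma}\|Y\|_\Gamma^2 .$$

**Step 4: the DRM bound.** By (4), inequality (6) holds for the Dirichlet DRM with $\mathcal Aq[Y]=(\nabla q[Y],0)$ on the left. The gradients $\nabla q[Y_m]$ are orthogonal for different $m$, so $\|\mathcal Aq[Y]\|^2\gtrsim k^{-1}\|Y\|_\Gamma^2$ on $\mathcal Y_{\rm low}$. Choosing $Y$ as in Step 2 gives $\Lambda_-/k\lesssim\Lambda_+/\lambda$. ∎

### A.3 Proof for Lemma 3.4

**Step 1: the profiles.** For a real univariate polynomial $h$ of degree at most $n$, set
$$\|h\|_*^2=\inf\int_{\mathbb R}|c(\tau)|^2\omega(|\tau|)|\tau|^{d-1}d\tau .$$
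The infimum is over $c\in L^1(|\tau|^{d-1}d\tau)$ with $h(t)=\int c(\tau)e^{\mathrm i\tau t}|\tau|^{d-1}d\tau$ on $[-1,1]$.

It is finite, because $h$ has an extension in $C_c^\infty(\mathbb R)$ whose moments of order less than $d$ vanish. It is positive for $h\ne0$, as one sees by testing against $C_c^\infty(-1,1)$ and using Cauchy–Schwarz. As a quotient of an inner-product norm, $\|\cdot\|_*$ is an inner-product norm. It is invariant under $t\mapsto-t$.

Gram–Schmidt applied to $1,t,\dots,t^n$ therefore gives orthonormal polynomials $h_m$ of degree $m$ and parity $(-1)^m$. Define $T:L^2(\Gamma)^{n+1}\to\mathcal P_n$ by
$$Ty(x)=\sum_{m=0}^n\int_\Gamma y_m(\theta)h_m(\theta\cdot x)\,d\theta .$$
We claim that $T$ is onto and that
$$\|p\|_\omega=\min\{\|y\|:Ty=p\}.\tag{8}$$

**Step 2: $\|Ty\|_\omega\le\|y\|$.** Choose representatives $c_m$ of $h_m$ with squared norm at most $1+\varepsilon$. On $\mathbb R^{n+1}$, the form $v\mapsto\|\sum_mv_mc_m\|^2$ is at least $|v|^2$ and has trace at most $(n+1)(1+\varepsilon)$. It is therefore at most $(1+(n+1)\varepsilon)|v|^2$.

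Average $\sum_my_m(\theta)c_m(\tau)$ over the two points $(\theta,\tau)$ and $(-\theta,-\tau)$. The result is an integrable function of $\xi=\tau\theta$ that represents $Ty$. Its squared weighted norm is at most $(1+(n+1)\varepsilon)\|y\|^2$. Let $\varepsilon\to0$.

**Step 3: the converse.** Let $c$ represent $p\in\mathcal P_n$ with finite weighted norm. Such a $c$ exists because $p$ has a $C_c^\infty$ extension. By symmetrizing, we may assume $c(-\xi)=\overline{c(\xi)}$. Put
$$F_\theta(t)=\int_{\mathbb R}c(\tau\theta)e^{\mathrm i\tau t}|\tau|^{d-1}d\tau .$$
This function is real, $F_{-\theta}(-t)=F_\theta(t)$, and $p(x)=\int F_\theta(\theta\cdot x)\,d\theta$. By (F2),
$$\langle p,V\rangle_\Omega=\int_\Gamma\alpha_m(F_\theta)V(\theta)\,d\theta,\qquad V\in\mathcal V_m.\tag{9}$$

For $Y\in\mathcal H_\ell$ with $\ell\le n$, the continuous function $F_Y=\int F_\theta Y(\theta)\,d\theta$ has parity $(-1)^\ell$. Let $m>n$. If $m-\ell$ is odd, then $\alpha_m(F_Y)=0$ by parity. If it is even, the same follows from (9), with $V=Y$ on $\Gamma$. Hence $F_Y$ is a polynomial of degree at most $n$ on $[-1,1]$.

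Let $\widetilde F_\theta$ be the projection of $F_\theta$, in the variable $\theta$, onto spherical harmonics of degree at most $n$. We have shown that $\widetilde F_\theta=\sum_{m\le n}y_m(\theta)h_m$ on $[-1,1]$ for some $y$. The same projection of $c(\tau\theta)$ represents $\widetilde F_\theta$, so
$$\|y\|^2=\int_\Gamma\|\widetilde F_\theta\|_*^2\,d\theta\le\int|c(\xi)|^2\omega(|\xi|)\,d\xi .$$
For $m\le n$, the projection fixes $V|_\Gamma$. Thus (9) is unchanged when $F$ is replaced by $\widetilde F$, and $Ty=p$. This proves (8).

**Step 4: finitely many directions.** By (8), the dual norm of a linear functional $\Phi$ on $(\mathcal P_n,\|\cdot\|_\omega)$ satisfies
$$\|\Phi\|^2=\sum_{m=0}^n\int_\Gamma\Phi\big(h_m(\theta\cdot x)\big)^2d\theta .$$
The $m$-th integrand is an even polynomial in $\theta$ of degree at most $2m$. By Carathéodory's theorem, there is a cubature rule exact for all such polynomials, with $O((m+1)^{d-1})$ nodes $\theta_{mj}$ and positive weights $\rho_{mj}$. For $d=2$, take the $m+1$ angles $\pi j/(m+1)$ with equal weights.

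The neurons $\varphi_{mj}=\sqrt{\rho_{mj}}\,h_m(\theta_{mj}\cdot x)$ then satisfy $\sum_{m,j}\Phi(\varphi_{mj})^2=\|\Phi\|^2$ for all $\Phi$. So the adjoint of $a\mapsto u_a$ is an isometry, which is equivalent to the assertion. For $d=2$, the width is $\sum_{m\le n}(m+1)=\dim\mathcal P_n$. ∎

### A.4 Proof for Theorem 3.5

For $n\ge C_dk$, the lower bounds for the penalized formulations follow from Theorem 3.3. In all remaining cases they follow from $\kappa\ge1$.

For the upper bounds, replace $k$ by $\min\{k,n\}$ and put $K=(n/k)^\gamma$. Let $\ell\ge0$ be the largest integer with $\sum_{m<\ell}\dim\mathcal H_m\le r$. Then $\ell+1\gtrsim k$. The space
$$\mathcal W=\{p\in\mathcal P_n:\ \mathcal Bp\perp\mathcal H_m\text{ for all }m<\ell\}$$
has codimension at most $r$.

We will choose $\omega$ and $\lambda$ so that all nonzero eigenvalues of $R$ are at least some $\mu_0>0$, while $\|\mathcal Ap\|^2\le\mu_1\|p\|_\omega^2$ on $\mathcal W$, with $\mu_0\le\mu_1\lesssim K\mu_0$. By the min–max principle, at most $r$ eigenvalues then exceed $\mu_1$. Let $P$ rescale these eigenvalues to $\mu_1$ and act as the identity on the other eigenvectors. Then $P-I$ has rank at most $r$, and $\kappa(PR)\lesssim K$.

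**PINN.** Choose
$$\lambda=(nk)^\gamma,\qquad\omega(\tau)=(1+\tau)^4\Big(1+\Big(\frac n{k+\tau}\Big)^\gamma\Big).$$
The extension operator in (F3) gives
$$\|p\|_\omega^2\lesssim K\|p\|_{H^2}^2,\qquad\|p\|_\omega^2\lesssim\|p\|_{H^2}^2+n^\gamma\|p\|_{H^{2-\gamma/2}}^2.\tag{10}$$

To bound the spectrum from below, write $p=p_0+v+c_0$, with $v\in\mathcal P_n$ harmonic and $c_0$ constant, as follows.

- In the Dirichlet case, take $\mathcal Bv=\mathcal Bp$ and $c_0=0$.
- In the Neumann case, let $\mathcal Bv$ be $\mathcal Bp$ minus its mean, and give $v$ and $p_0$ mean zero. Then $\mathcal Bp_0$ is the constant $\langle\Delta p,1\rangle_\Omega/d$.

The function $\mathcal Bp$ contains only spherical harmonics of degree at most $n$. So (F3) gives
$$\|p_0\|_{H^2}\lesssim\|\Delta p\|_\Omega,\qquad \|v\|_{H^2}\lesssim n^\gamma\|\mathcal Bp\|_\Gamma,\qquad\|v\|_{H^{2-\gamma/2}}\lesssim n^{\gamma/2}\|\mathcal Bp\|_\Gamma .$$
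Apply the first bound in (10) to $p_0$ and the second to $v$. Since $n^{2\gamma}=K\lambda$,
$$\|p-c_0\|_\omega^2\lesssim K\|\Delta p\|_\Omega^2+n^{2\gamma}\|\mathcal Bp\|_\Gamma^2=K\|\mathcal Ap\|^2 .$$
As $\mathcal Ac_0=0$, all nonzero eigenvalues are $\gtrsim1/K$.

Now let $p\in\mathcal W$. Take a representative $c$ with squared weighted norm at most $2\|p\|_\omega^2$. Split it at $|\xi|=k$ to write $p=U_1+U_2$ on $\Omega$. We have $\omega(\tau)\gtrsim K(1+\tau)^4$ for $\tau\le k$, and $\omega(\tau)\gtrsim n^\gamma(1+\tau)^{4-\gamma}$ for $\tau>k$. Hence
$$\|U_1\|_{H^2}^2\lesssim K^{-1}\|p\|_\omega^2,\qquad\|U_2\|_{H^{2-\gamma/2}}^2\lesssim n^{-\gamma}\|p\|_\omega^2 .$$
Project $\mathcal Bp=\mathcal BU_1+\mathcal BU_2$ onto degrees at least $\ell$, and use the trace bounds:
$$\|\mathcal Bp\|_\Gamma^2\lesssim k^{-2\gamma}\|\mathcal BU_1\|_{H^\gamma(\Gamma)}^2+k^{-\gamma}\|\mathcal BU_2\|_{H^{\gamma/2}(\Gamma)}^2\lesssim\lambda^{-1}\|p\|_\omega^2 .$$
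Also $\|\Delta p\|_\Omega\lesssim\|p\|_\omega$. We can therefore take $\mu_0\asymp1/K$ and $\mu_1\asymp1$.

**DRM.** Choose $\omega(\tau)=(1+\tau)^2$, so that $\|p\|_\omega\asymp\|p\|_{H^1}$. In the Neumann case, Poincaré's inequality shows that all nonzero eigenvalues are $\asymp1$.

In the Dirichlet case, take $\lambda=n$. Friedrichs' inequality allows $\mu_0\asymp1$. On $\mathcal W$,
$$\lambda\|p\|_\Gamma^2\lesssim\frac nk\|p\|_{H^{1/2}(\Gamma)}^2\lesssim K\|p\|_{H^1}^2 ,$$
so we can take $\mu_1\asymp K$. ∎

### A.5 Proof for Lemma 4.1

A ridge function satisfies $\partial_j\partial_l\psi_i=\theta_i^j\theta_i^l\Delta\psi_i$. Apply the hypothesis to the coefficient vectors $(a_i\theta_i^j\theta_i^l)_i$ and sum over $j,l$:
$$\|\nabla^2v_a\|_\Omega^2\le M\sum_{j,l}\sum_i(a_i\theta_i^j\theta_i^l)^2=M|a|^2 .$$

Since $d\ge2$, we can choose unit vectors $e_i\perp\theta_i$. Put $F_i(x)=\int_0^{e_i\cdot x}\chi(x-te_i)\,dt$. Then $e_i\cdot\nabla F_i=\chi$ and $e_i\cdot\nabla\psi_i=0$, so
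$$\int_\Omega\psi_i\chi=\int_\Gamma\psi_iF_i\,(e_i\cdot\nu).$$
The derivatives of $F_i$ are locally bounded, uniformly in $e_i$. Multiply by a fixed cutoff and expand in Fourier series on a cube containing $\overline\Omega$. This gives $F_i=\sum_\xi c_{i\xi}e^{\mathrm i\xi\cdot x}$ on $\Gamma$, with $|c_{i\xi}|\le C(\Omega,\chi)(1+|\xi|)^{-d-1}$. Hence
$$\langle v_a,\chi\rangle_\Omega=\sum_\xi\sum_{j=1}^d\int_\Gamma\Big(\sum_ia_ic_{i\xi}e_i^j\psi_i\Big)e^{\mathrm i\xi\cdot x}\nu_j .$$
The hypothesis extends to complex coefficients. It bounds each term by $C(1+|\xi|)^{-d-1}\sqrt{M/\lambda}\,|a|$, and these bounds are summable. ∎

### A.6 Proof for Theorem 4.2

Define
$$\Phi_1(u)=-\langle\Delta u,f\rangle_\Omega=-\langle u,\Delta f\rangle_\Omega,\qquad\Phi_2(u)=\langle u,g\rangle_\Gamma/\|g\|_\Gamma^2 .$$
Both vanish initially, and (5) forces both to be at least $1/2$.

Fix a point on the segment of step $t$. Let $\eta_i$ and $\eta_i'$ be the outer and inner learning rates. Consider the $2N$ ridge functions
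$$\sqrt{\eta_i}\,\sigma_i(w_i\cdot x-b_i),\qquad-\sqrt{\eta_i'}\,a_i\sigma_i'(w_i\cdot x-b_i).$$
They are the scaled derivatives of $u$ with respect to $a_i$ and $b_i$. Their Gram matrix is a principal submatrix of $D_t^{1/2}R(\zeta)D_t^{1/2}$, so Lemma 4.1 applies to them.

The derivative of $u$ along the segment has the form
$$\dot u=\sum_{j=0}^dx_jv_j,\qquad x_0:=1 ,$$
where each $v_j$ is a combination of these ridge functions with coefficient norm at most $|\delta_t|$. Lemma 4.1 with $\chi=x_j\Delta f$ gives
$$|\Phi_1(\dot u)|\le C\sqrt{M/\lambda}\;|\delta_t| .$$

By Poincaré's inequality and the Hessian bound, there are affine functions $l_j$ with $\|v_j-l_j\|_{H^2}\le C\sqrt M|\delta_t|$. We have $g\perp x_jl_j$ and $\|g\|_{H^{-3/2}(\Gamma)}\le Cn^{-3/2}\|g\|_\Gamma$. The trace theorem therefore gives
$$|\Phi_2(\dot u)|\le Cn^{-3/2}\|g\|_\Gamma^{-1}\sqrt M\,|\delta_t|=C\sqrt{M/n^{3/2}}\;|\delta_t| .$$

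Put $H=\max\{\lambda,n^{3/2}\}$. Integrating the stronger of the two bounds over all steps yields
$$\tfrac12\le C\sqrt{M/H}\,\sum_t|\delta_t| .$$
The initial loss is $\frac12(1+\lambda n^{-3/2})\le Hn^{-3/2}$. By the second stability condition and Cauchy–Schwarz,
$$\sum_t|\delta_t|\le\big(TMHn^{-3/2}\big)^{1/2}.$$
Together these give $\frac12\le CM\sqrt{Tn^{-3/2}}$. ∎

### A.7 Proof for Proposition 4.3

Take a cube $(-\rho,\rho)^d$ containing the supports of the extensions in (F3). Put
$$S=n^{1+\varepsilon/d},\qquad \omega(\tau)=(1+\tau)^4+n^{3/2}(1+\tau)^{5/2}.$$
Use the $O(n^{d+\varepsilon})$ neurons
$$\varphi_\xi(x)=\omega(|\xi|)^{-1/2}\sin(\xi\cdot x+\pi/4),\qquad\xi\in(\pi/\rho)\mathbb Z^d,\quad|\xi|\le S .$$
Equivalently, use unit amplitudes and learning rates proportional to $1/\omega(|\xi|)$.

Over the whole lattice, the functions $\sin(\xi\cdot x+\pi/4)$ form an orthogonal basis on the cube and have equal norms. In periodic Sobolev norms we therefore have
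$$|a|^2\asymp\mathcal N(u_a),\qquad \mathcal N(U):=\|U\|_{H^2}^2+n^{3/2}\|U\|_{H^{5/4}}^2 .$$
For $\lambda=n^{3/2}$, the trace theorem gives $\|\mathcal AU\|^2\lesssim\mathcal N(U)$. Thus $\|R\|\lesssim1$, and a step size $\eta\le1/\|R\|$ can be chosen depending only on $\Omega$. The steps are $2$-stable.

By (F3) and the smoothness of the fixed solution with data $(f,0)$, the exact solution has a periodic extension $U$ with $\|U\|_{H^s}\le C_{s,f}\,n^{s-5/4}$ for all $s\ge5/4$. Let $u_{a^*}$ be its Fourier truncation to $|\xi|\le S$. Then $|a^*|^2\le Cn^{3/2}$. For every $j\ge1$,
$$\mathcal L(a^*)\lesssim\mathcal N(U-u_{a^*})\le C_j\,n^{3/2}(n/S)^{2j}.$$
Fixing $j>3d/(4\varepsilon)$ makes $\mathcal L(a^*)\le1/16$ for large $n$.

The standard bound for gradient descent from $0$ on a convex quadratic is
$$\mathcal L(a_T)\le\mathcal L(a^*)+\frac{|a^*|^2}{2\eta T}.$$
Hence $\mathcal L(a_T)\le1/8$ for some $T\le C(\Omega,f)\,n^{3/2}$. Since $\|f\|_\Omega^2=\lambda\|g\|_\Gamma^2=1$, this implies (5). ∎

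## References

1. R. Y. He, Y. Liang, H. Zhao, Y. Zhong. What can one expect when solving PDEs using shallow neural networks? arXiv:2510.27658.
2. M. Raissi, P. Perdikaris, G. E. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.* 378 (2019).
3. W. E, B. Yu. The Deep Ritz method. *Commun. Math. Stat.* 6 (2018).
4. T. De Ryck, F. Bonnet, S. Mishra, E. de Bézenac. An operator preconditioning perspective on training in physics-informed machine learning. ICLR 2024; arXiv:2310.05801.
5. B. F. Logan, L. A. Shepp. Optimal reconstruction of a function from its projections. *Duke Math. J.* 42 (1975).
6. P. P. Petrushev. Approximation by ridge functions and neural networks. *SIAM J. Math. Anal.* 30 (1998).
7. E. J. Candès. Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.* 6 (1999).
8. I. Babuška. The finite element method with penalty. *Math. Comp.* 27 (1973).
9. Q. Hong, J. W. Siegel, Q. Tan, J. Xu. On the activation function dependence of the spectral bias of neural networks. arXiv:2208.04924.
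10. S. Zhang, H. Zhao, Y. Zhong, H. Zhou. Why shallow networks struggle to approximate and learn high frequencies. arXiv:2306.17301.
11. X. Liu, T. Mao, J. Xu. Condition numbers and eigenvalue spectra of shallow networks on spheres. arXiv:2511.02625.
12. Y. Liu, T. Mao, J. Xu. Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains. arXiv:2611.13952.
13. B. Jin, L. Wu. On the extreme eigenvalues of the Gram matrix in physics-informed neural networks for the Poisson equation. arXiv:2608.22426.
14. P. Ming, H. Yu. Spectral convergence of random feature method in one dimension. arXiv:2507.07371.
15. R. Bi, W. Deng. Fully deterministic shallow neural networks with localized activations: condition number estimates. arXiv:2610.09357.
16. S. Wang, X. Yu, P. Perdikaris. When and why PINNs fail to train: a neural tangent kernel perspective. *J. Comput. Phys.* 449 (2022).
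17. J. Müller, M. Zeinhofer. Error estimates for the Deep Ritz method with boundary penalty. *Mathematical and Scientific Machine Learning*, 2022.
18. P.-A. Hofmann, M. Hecht. Mitigating numerical stiffness in least-squares formulations of elliptic PDEs for physics-informed neural networks. arXiv:2607.02726.
19. V. Maiorov, A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing* 25 (1999).
20. F. Dai, Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls.* Springer, 2013.
21. Y. Xu. Funk–Hecke formula for orthogonal polynomials on spheres and on balls. *Bull. London Math. Soc.* 32 (2000).
22. J.-L. Lions, E. Magenes. *Non-Homogeneous Boundary Value Problems and Applications I.* Springer, 1972.
23. E. M. Stein. *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, 1970.
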